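# A contraction proof of the guarantees for Gaussian differentially private Huber mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Ren and Zhou showed that noisy gradient descent on the Huber loss gives a Gaussian differentially private mean estimator with exponential deviation bounds under a finite second moment. We give a short, self-contained proof of this result at full strength. The gradient step is a contraction whose Lipschitz constant is at most the fraction of outlying observations. This one estimate locates the Huber estimator, gives its Bahadur representation, and controls the noisy iterates. The required vector Bernstein inequality follows from the concavity of the square root, and every tail bound is an application of Markov's inequality. The argument also sharpens a factor $\sqrt{z/n}$ in the Bahadur remainder to $z/n$.

*Keywords:* Bahadur representation; contraction; differential privacy; heavy tails; Huber loss

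## 1. Introduction

Let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$. When $x$ has heavy tails, $\mu$ can be estimated by minimizing Huber's loss [8] with a threshold $\tau$ that grows with $n$; see [4,12]. The gradient of this loss is bounded, so adding Gaussian noise to each gradient step makes the estimator private. Yu, Ren and Zhou [17] analyzed this procedure and determined how $\tau$ balances bias, robustness and privacy.

Their central result is the finite-sample guarantee for the private estimator, stated as Theorem 3.6 and Corollary 3.1 of [17]. It comes with a deviation bound and a Bahadur representation for the non-private estimator, their Theorems 2.1 and 2.3. These are proved separately. The deviation bound uses an intermediate point, a boundary argument, a convexity lemma from [15], and two supplementary lemmas on the Hessian and the gradient. A further expansion gives the Bahadur representation, and the algorithm is analyzed in the supplement.

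We prove all four results without using any lemma of [17]. The simplification has three parts.

(a) *One contraction.* With unit step size, the gradient map contracts near $\mu$, and it moves $\mu$ by the average of the clipped errors. Banach's theorem then gives the deviation bound and the Bahadur representation together. No preliminary localization of the estimator is needed.

(b) *Elementary concentration.* In the bound for the clipped average, the confidence parameter must multiply $\|\Sigma\|$ rather than $\operatorname{tr}\Sigma$. Such bounds are usually taken from Talagrand-type inequalities for empirical processes [3]. We prove the bound directly, from the tangent-line inequality for the square root.

(c) *A scalar recursion.* The distance from the noisy iterate to the Huber estimator satisfies $e_{t+1}\le\kappa e_t+\sigma\|g_t\|$. This recursion both confines the iterates and bounds the final error, for every step size in $(0,1]$. Objective values are never estimated.

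The Berry–Esseen bounds in Theorems 2.4 and 3.7 of [17] follow as a corollary. We do not revisit the results of that paper on covariance estimation, Studentization or distant starting points.

**Other related literature.** Contractivity of gradient steps is classical and is used in privacy, for example in [7]. Bounding the Huber Hessian by counting unclipped observations appears in [12,17]. In particular, inequality (36) of [17] is a form of our contraction estimate, used there for the Bahadur remainder once the estimator has been localized. The noiseless iteration with unit step is the centered clipping of [10], and its fixed-point connection with the Huber loss is noted in [16]. Other private estimators based on repeated clipping are studied in [2,14].

The closest general analysis of the noisy algorithm is Theorem 2 of [1]. It assumes a small initial objective gap and a step size of at most $1/2$, and it confines the iterates through separate lemmas. We have not had access to the supplement of [17], so our comparison of proofs rests on the printed article and on [1,12].

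The inequality in (b) is known. Our proof follows the pattern of Pinelis [13], who bounds exponential moments of a smooth function of the norm one summand at a time. Related bounds have been obtained by PAC-Bayesian methods [5] and from a log-determinant supermartingale [9]. Our bound on the Gaussian noise is the usual chi-square calculation, as in [11].

Section 2 treats the Huber estimator and Section 3 its private version. The two lemmas are proved where they are stated, and the theorems in the Appendix.

NOTATION. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Theta(r)=\{\theta:\|\theta-\mu\|\le r\}$. The extreme eigenvalues of $\Sigma$ are $\bar\lambda$ and $\underline\lambda$. We set $\mathrm r(\Sigma)=\operatorname{tr}\Sigma/\bar\lambda\ge1$ and $m_q=\mathbb E\|x-\mu\|^q$. Constants in $\lesssim$ may depend on those in hypotheses written with $\asymp$, and on $q$ where $q$ occurs. They are otherwise absolute.

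## 2. Robust mean estimation by contraction

For $u\ge0$, let $\rho_\tau(u)=u^2/2$ if $u\le\tau$ and $\rho_\tau(u)=\tau u-\tau^2/2$ otherwise. The Huber estimator $\widehat\mu$ minimizes the convex, continuously differentiable function
$$
L(\theta)=\frac1n\sum_{i=1}^n\rho_\tau(\|x_i-\theta\|).
$$
Let $\Psi(v)=v\min\{1,\tau/\|v\|\}$, with $\Psi(0)=0$. The gradient step of size $\eta\in(0,1]$ is
$$
F_\eta(\theta)=\theta-\eta\nabla L(\theta)=\theta+\frac\eta n\sum_{i=1}^n\Psi(x_i-\theta).
$$
Its fixed points are exactly the minimizers of $L$.

### 2.1. The gradient map and the clipped average

Inequalities for $\nabla^2L$ are understood to hold off the $n$ spheres $\|\theta-x_i\|=\tau$, on which the Hessian need not exist.

**Lemma 2.1.** *Let $\chi\in(0,1)$.*

*(i) $F_\eta$ is 1-Lipschitz on $\mathbb R^d$. It is $\{1-\eta(1-\chi)\}$-Lipschitz on any ball where $\nabla^2L\succeq(1-\chi)I$.*

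*(ii) If at most $\chi n$ observations lie outside $\Theta(\tau/2)$, then $\nabla^2L\succeq(1-\chi)I$ on $\Theta(\tau/2)$.*

*Proof.* The Jacobian $D\Psi(v)$ equals $I$ for $\|v\|<\tau$. For $\|v\|>\tau$ it is $\tau/\|v\|$ times the orthogonal projection onto $v^\perp$. Hence $\nabla^2L(\theta)=n^{-1}\sum_iD\Psi(x_i-\theta)$ lies between $0$ and $I$. A segment meets the spheres in finitely many points, so integrating $I-\eta\nabla^2L$ along segments gives (i). For $\theta\in\Theta(\tau/2)$, each $x_i\in\Theta(\tau/2)$ contributes $I/n$ to the Hessian, which gives (ii). □

Put $y_i=\Psi(x_i-\mu)$ and $\bar y=n^{-1}\sum_iy_i$, so that $F_1(\mu)=\mu+\bar y$. Clipping multiplies a vector by a number in $[0,1]$, so $\mathbb Ey_iy_i^{\mathrm T}\preceq\Sigma$. The bias $b_\tau=\|\mathbb Ey_1\|$ satisfies, for $q\ge2$,
$$
b_\tau\le\sup_{\|u\|=1}\mathbb E\big[|\langle u,x-\mu\rangle|\,\mathbb 1\{\|x-\mu\|>\tau\}\big]
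\le\min\Big\{\frac{(\bar\lambda\operatorname{tr}\Sigma)^{1/2}}{\tau},\ \frac{m_q}{\tau^{q-1}}\Big\}.\tag{1}
$$
The first inequality uses $\mathbb E(x-\mu)=0$. For the second, bound the indicator by $\|x-\mu\|/\tau$ and apply Cauchy–Schwarz, or bound it by $(\|x-\mu\|/\tau)^{q-1}$.

**Lemma 2.2.** *For $z\ge1/2$, with probability at least $1-e^{-z}$,*
$$
\|\bar y\|\le s:=b_\tau+2\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+3\sqrt{\frac{\bar\lambda z}{n}}+\frac{4\tau z}{n}.
$$

*Proof.* Let $A\ge\tau$ and $N(v)=(A^2+\|v\|^2)^{1/2}$. Fix $v$ and put $u=v/N(v)$, so that $\|u\|\le1$. By concavity of the square root,
$$
N(v+y_i)-N(v)\le\frac{2\langle v,y_i\rangle+\|y_i\|^2}{2N(v)}\le\langle u,y_i\rangle+\frac{\|y_i\|^2}{2A}=:\zeta .
$$
Since $\|y_i\|\le\tau\le A$,
$$
\zeta\le2\tau,\qquad \mathbb E\zeta\le b_\tau+\frac{\operatorname{tr}\Sigma}{2A},\qquad \mathbb E\zeta^2\le2\bar\lambda+\frac{\tau\operatorname{tr}\Sigma}{2A}.
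$$
Let $0<h\le1/(2\tau)$. The inequality $e^w\le1+w+w^2$ for $w\le1$ gives
$$
\mathbb Ee^{h\zeta}\le e^{hB},\qquad B=b_\tau+\operatorname{tr}\Sigma/A+2h\bar\lambda .
$$
This bound does not depend on $v$. Conditioning on successive partial sums therefore yields $\mathbb Ee^{hN(n\bar y)}\le e^{h(A+nB)}$. By Markov's inequality,
$$
n\|\bar y\|\le N(n\bar y)\le A+nB+z/h
$$
with probability at least $1-e^{-z}$. Take $A=\tau+\sqrt{n\operatorname{tr}\Sigma}$ and $1/h=2\tau+\sqrt{2n\bar\lambda/z}$. The right side is then at most
$$
nb_\tau+2\sqrt{n\operatorname{tr}\Sigma}+2\sqrt{2n\bar\lambda z}+\tau(1+2z)\le ns.\qquad\square
$$

### 2.2. Deviation bound and Bahadur representation

Define
$$
\chi_*=2\,\mathbb P(\|x-\mu\|>\tau/2)+z/n .
$$

**Theorem 2.3.** *Let $K\ge80$ and $z\ge1/2$, and assume*
$$
\tau^2\ge K\operatorname{tr}\Sigma,\qquad n\ge K(1+z).\tag{2}
$$
*Then $s\le\tau/8$ and $\chi_*\le9/K$. With probability at least $1-2e^{-z}$, we have $\nabla^2L\succeq(1-\chi_*)I$ on $\Theta(\tau/2)$, the minimizer $\widehat\mu$ is unique, and*
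$$
\|\widehat\mu-\mu\|\le2s,\qquad\|\widehat\mu-\mu-\bar y\|\le2\chi_*s .
$$

**Remark 1.** We have
$$
s\asymp\bar\lambda^{1/2}\sqrt{\frac{\mathrm r(\Sigma)+z}{n}}+\frac{\tau z}{n}+b_\tau,\qquad
\chi_*\le2^{q+1}\frac{m_q}{\tau^q}+\frac zn.\tag{3}
$$
Thus Theorem 2.3 and (1) contain Theorems 2.1 and 2.3 of [17], whose probability statements are vacuous for $z<1/2$. The Bahadur remainder there has $\sqrt{z/n}$ where $\chi_*$ has $z/n$. A constant depending on $q$ also arises there, through the factor $(\tau-r)^{-q}$ in their (36).

## 3. Private robust mean estimation and inference

### 3.1. Background on privacy

A randomized algorithm is $\epsilon$-Gaussian differentially private ($\epsilon$-GDP) if, for any two datasets differing in one entry, every level-$\alpha$ test between its two output laws has power at most $1-\Phi(\Phi^{-1}(1-\alpha)-\epsilon)$. Here $\Phi$ is the standard normal distribution function.

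Fix a deterministic $\mu^{(0)}$ and an integer $T\ge1$. The algorithm of [17] is
$$
\mu^{(t+1)}=F_\eta(\mu^{(t)})+\sigma g_t\quad(0\le t<T),\qquad\sigma=\frac{2\eta\tau\sqrt T}{\epsilon n},
$$
where the $g_t$ are independent $\mathcal N(0,I_d)$ vectors, independent of the data.

Its privacy follows, as in [17], from two facts of [6, Theorem 1 and Corollary 2]. First, if replacing one observation changes a statistic by at most $S$ in norm, then adding $\mathcal N(0,\sigma^2I_d)$ noise makes it $(S/\sigma)$-GDP. The multivariate case reduces to $d=1$ by projecting on the line through the two means. Second, an adaptive composition of $\epsilon_t$-GDP steps is $(\sum_t\epsilon_t^2)^{1/2}$-GDP. Here $S=2\eta\tau/n$, so each step is $(\epsilon/\sqrt T)$-GDP and $\mu^{(T)}$ is $\epsilon$-GDP. Neither fact is used in the accuracy bounds.

### 3.2. Finite sample theory

The first result holds for fixed data and any step size.

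**Theorem 3.1.** *Let $\eta\in(0,1]$, $\chi\in(0,1)$ and $r_0,z>0$, and put $a=\eta(1-\chi)$. Fix data for which $\widehat\mu\in\Theta(r_0/2)$ and $\nabla^2L\succeq(1-\chi)I$ on $\Theta(r_0)$. Suppose that $\mu^{(0)}\in\Theta(r_0)$ and*
$$
n\ge\frac{8\tau\sqrt{T(d+z+\log T)}}{(1-\chi)\epsilon r_0}.\tag{4}
$$
*Then, with probability at least $1-2e^{-z}$ over the noise,*
$$
\|\mu^{(T)}-\widehat\mu\|\le\frac32(1-a^2)^{T/2}r_0+\sigma\sqrt{\frac{18d}{a^2}+\frac{12z}{a}}.\tag{5}
$$

**Remark 2.** The optimization and privacy errors of [17] are
$$
r_{\rm opt}^2=(1-a^2)^Tr_0^2,\qquad
r_{\rm p}^2=\eta T\Big(\eta+\frac1{1-\chi}\Big)\Big(\frac d{a^2}+z\Big)\Big(\frac{\tau}{\epsilon n}\Big)^2 .
$$
Since
$$
\sigma^2\Big(\frac d{a^2}+\frac za\Big)=4T\Big(\frac{\eta^2d}{a^2}+\frac{\eta z}{1-\chi}\Big)\Big(\frac\tau{\epsilon n}\Big)^2\le4r_{\rm p}^2,
$$
squaring (5) gives $\|\mu^{(T)}-\widehat\mu\|^2\le5r_{\rm opt}^2+144r_{\rm p}^2$. This is Theorem 3.6 of [17], with the same hypotheses and probability and with explicit constants.

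Combining Theorems 2.3 and 3.1 gives the main guarantee.

**Theorem 3.2.** *Fix $c>0$ and let $K=\max\{80,18e^{2/c}\}$. Let $z\ge1/2$, $\eta=1$ and $\mu^{(0)}\in\Theta(\tau/2)$. Assume (2) and*
$$
T\ge c\log(n/z),\qquad n\ge20\sqrt{T(d+z+\log T)}/\epsilon .
$$
*Put*
$$
\Delta=\frac{\tau z}{n}+\frac{10\tau\sqrt{T(d+z)}}{\epsilon n}.
$$
*Then, with probability at least $1-4e^{-z}$, the $\epsilon$-GDP estimator $\mu^{(T)}$ satisfies*
$$
\|\mu^{(T)}-\widehat\mu\|\le\Delta,\qquad
\|\mu^{(T)}-\mu\|\le2s+\Delta,\qquad
\|\mu^{(T)}-\mu-\bar y\|\le2\chi_*s+\Delta .
$$

**Remark 3.** Take $z>1$ and $T\asymp\log(n/z)$. By (3), these three bounds imply (27), (28) and (29) of [17] under the sample size condition (26) there. This proves Corollaries 3.1 and 3.2 of [17], whose failure probabilities are $5e^{-z}$ and $8e^{-z}$.

### 3.3. Gaussian approximations

Suppose that $\Sigma$ is nonsingular. Define
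$$
\nu_q=\sup_{u^{\mathrm T}\Sigma u=1}\mathbb E|\langle u,x-\mu\rangle|^q,\qquad
D(\widetilde\mu)=\sup_{u^{\mathrm T}\Sigma u=1,\ t\in\mathbb R}\big|\mathbb P(\sqrt n\langle u,\widetilde\mu-\mu\rangle\le t)-\Phi(t)\big| .
$$
The following corollary recovers Theorems 2.4 and 3.7 of [17].

**Corollary 3.3.** *Let $n\ge3$, $q\ge3$ and $M=m_q^{1/q}<\infty$.*

*(i) Put $\ell=(\log n)/n$. If $\tau\asymp M\ell^{-\gamma}$ with $\gamma\in[1/(q-1),1/2]$, then*
$$
D(\widehat\mu)\lesssim\frac{M}{\underline\lambda^{1/2}}\frac{\log n}{\sqrt n}+\nu_q^{2/q}\ell^{(q-2)/(q-1)}+\frac{\nu_3}{\sqrt n}.
$$

*(ii) Let $\epsilon\le1$ and put $\delta=\sqrt{(d+\log n)\log n}/(\epsilon n)$. If $\tau\asymp M\delta^{-1/q}$, $\eta=1$, $\mu^{(0)}\in\Theta(\tau/2)$ and $T\asymp\log(n/\log n)$, then*
$$
D(\mu^{(T)})\lesssim\frac{M}{\underline\lambda^{1/2}}\sqrt n\,\delta^{1-1/q}+\nu_q^{2/q}\delta^{1-2/q}.
$$

## Appendix: Proofs of the main results

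### A.1. Proof of Theorem 2.3

By (1) and (2), $s\le(1+2+3+4)\tau/K\le\tau/8$. By Markov's inequality, $p:=\mathbb P(\|x-\mu\|>\tau/2)\le4/K$, so $\chi_*\le9/K<1/8$.

Let $J$ be the number of observations outside $\Theta(\tau/2)$. Then $\mathbb Ee^J=\{1+(e-1)p\}^n\le e^{2np}$, so $J\le n\chi_*$ with probability at least $1-e^{-z}$. Intersect this event with that of Lemma 2.2. By Lemma 2.1, the Hessian bound holds and $F_1$ is $\chi_*$-Lipschitz on $\Theta(\tau/2)$.

Since $\|F_1(\mu)-\mu\|=\|\bar y\|\le s$, the contraction $F_1$ maps $\Theta(2s)$ into itself. It therefore has a fixed point $\widehat\mu\in\Theta(2s)\subseteq\Theta(\tau/4)$, and
$$
\|\widehat\mu-\mu-\bar y\|=\|F_1(\widehat\mu)-F_1(\mu)\|\le2\chi_*s .
$$
A second minimizer of $L$ would give, by convexity, a segment of fixed points starting at $\widehat\mu$. This is impossible because $F_1$ contracts on $\Theta(\tau/2)$. □

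### A.2. Proof of Theorem 3.1

Put
$$
r=r_0/2,\qquad R=(3-2a)r,\qquad\kappa=1-ar/R .
$$
Then $r\le R\le3r$, so $1-a\le\kappa\le1-a/3$. Also $\kappa^2\le1-a^2$, because
$$
(3-2a)^2(1-a^2-\kappa^2)=2a(1-a)\{1+2(1-a)^2\}.
$$

*The noise.* For weights $w_t\in[0,1]$ with sum $W$,
$$
\mathbb E\exp\Big(\frac14\sum_tw_t\|g_t\|^2\Big)=\prod_t(1-w_t/2)^{-d/2}\le e^{dW/2}.
$$
By Cauchy–Schwarz and Markov's inequality, with probability at least $1-e^{-z'}$,
$$
\Big(\sum_tw_t\|g_t\|\Big)^2\le W\sum_tw_t\|g_t\|^2\le2dW^2+4z'W .
$$
Apply this to each $g_t$ alone with $z'=z+\log T$, and use (4). Apply it once more with $z'=z$ and $w_t=\kappa^{T-1-t}$, for which $W\le3/a$. With probability at least $1-2e^{-z}$, we obtain
$$
\max_{t<T}\sigma\|g_t\|\le ar,\qquad
\sum_{t<T}\kappa^{T-1-t}\|g_t\|\le\sqrt{\frac{18d}{a^2}+\frac{12z}a}.\tag{6}
$$

*The recursion.* The map $F_\eta$ fixes $\widehat\mu$. By Lemma 2.1 it is 1-Lipschitz everywhere and $(1-a)$-Lipschitz on $\Theta(r_0)$, which contains the ball of radius $r$ about $\widehat\mu$. Let $\xi=\|\theta-\widehat\mu\|\le R$. Splitting the segment from $\widehat\mu$ to $\theta$ at distance $\min(\xi,r)$ gives
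$$
\|F_\eta(\theta)-\widehat\mu\|\le\xi-a\min(\xi,r)\le\kappa\xi .\tag{7}
$$

Assume (6) and write $e_t=\|\mu^{(t)}-\widehat\mu\|$. Both $\mu^{(0)}$ and $\widehat\mu$ lie in $\Theta(r_0)$, and $e_0\le3r$. Hence
$$
e_1\le(1-a)e_0+\sigma\|g_0\|\le3(1-a)r+ar=R .
$$
Whenever $e_t\le R$, inequality (7) gives
$$
e_{t+1}\le\kappa e_t+\sigma\|g_t\|\le\kappa R+ar=R .
$$
By induction, and since $1-a\le\kappa$, we have $e_{t+1}\le\kappa e_t+\sigma\|g_t\|$ for all $0\le t<T$. Therefore
$$
e_T\le\kappa^Te_0+\sigma\sum_{t<T}\kappa^{T-1-t}\|g_t\|,
$$
and (5) follows from (6). □

### A.3. Proof of Theorem 3.2

Condition on data in the event of Theorem 2.3. The hypotheses of Theorem 3.1 hold with $r_0=\tau/2$ and $\chi=\chi_*$. Indeed, $2s\le\tau/4$, and (4) follows from $a=1-\chi_*\ge7/8$.

Since $1-a^2\le2\chi_*\le e^{-2/c}$, the first term of (5) is at most $\tau e^{-T/c}\le\tau z/n$. The second is at most $5\sigma\sqrt{d+z}$. Thus $\|\mu^{(T)}-\widehat\mu\|\le\Delta$, with total failure probability at most $4e^{-z}$. The other two bounds follow from Theorem 2.3 and the triangle inequality. □

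### A.4. Proof of Corollary 3.3

We use the classical Berry–Esseen theorem. For i.i.d. copies of a real variable $Y$ with variance $v^2>0$, the standardized sum is within $C\,\mathbb E|Y-\mathbb EY|^3/(v^3\sqrt n)$ of $\mathcal N(0,1)$ in Kolmogorov distance, where $C$ is absolute.

Since $\nu_q\ge1$, the claims are trivial unless $\ell$ in (i), or $\delta\ge\ell$ in (ii), is below a small constant. As $M^2\ge\operatorname{tr}\Sigma$, Theorem 2.3 or Theorem 3.2, respectively, then applies with $z=\log n$.

Put $\beta=m_q/\tau^q$. Fix $u$ with $u^{\mathrm T}\Sigma u=1$, so that $\|u\|\le\underline\lambda^{-1/2}$. Let $X=\langle u,x_1-\mu\rangle$, $Y=\langle u,y_1\rangle$ and $v^2=\operatorname{var}Y$. By Hölder's and Markov's inequalities,
$$
0\le1-v^2=\mathbb E(X^2-Y^2)+\{\mathbb E(X-Y)\}^2
\le2\,\mathbb E\big[X^2\mathbb 1\{\|x_1-\mu\|>\tau\}\big]\le2\nu_q^{2/q}\beta^{1-2/q}.
$$
Also $\mathbb E|Y-\mathbb EY|^3\le8\,\mathbb E|Y|^3\le8\min\{\nu_3,\tau\underline\lambda^{-1/2}\}$.

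Suppose that $\|\widetilde\mu-\mu-(\bar y-\mathbb E\bar y)\|\le\omega$ with probability at least $1-4/n$. Then
$$
D(\widetilde\mu)\lesssim\omega\sqrt{n/\underline\lambda}+\nu_q^{2/q}\beta^{1-2/q}+\frac{\min\{\nu_3,\tau\underline\lambda^{-1/2}\}}{\sqrt n}.\tag{8}
$$
Indeed, if $v<1/2$, the middle term is at least $3/8$. Otherwise, combine the Berry–Esseen theorem, the Lipschitz continuity of $\Phi$, and the bound $\sup_t|\Phi(t/v)-\Phi(t)|\lesssim1-v^2$. The exceptional probability $4/n$ is absorbed by the last term, whose numerator is at least 1.

In (i), $\beta\asymp\ell^{\gamma q}\le\ell^{q/(q-1)}$. By (1) and (3), $\chi_*\lesssim\ell$, $b_\tau\lesssim M\ell$ and $s\lesssim M$. We may therefore take $\omega=2\chi_*s+b_\tau\lesssim M\ell$ in (8), which proves (i).

In (ii), $\beta\asymp\delta$. Hence $\chi_*\lesssim\delta$ and $b_\tau+\Delta\lesssim\tau\delta$, while $s\le\tau/8$. We may take
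$$
\omega=2\chi_*s+\Delta+b_\tau\lesssim\tau\delta\asymp M\delta^{1-1/q}.
$$
Since $n\delta\ge1$, the last term of (8) is at most $\tau\delta\sqrt{n/\underline\lambda}$. This proves (ii). □

## References

[1] Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Ann. Statist.* **51** 2067–2092. Theorem numbering as in arXiv:2103.11003.

[2] Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. arXiv:2006.06618.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

[5] Catoni, O. and Giulini, I. (2018). Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.

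[6] Dong, J., Roth, A. and Su, W.J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. Ser. B* **84** 3–54.

[7] Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. In *FOCS 2018* 521–532.

[8] Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Stat.* **35** 73–101.

[9] Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

[10] Karimireddy, S.P., He, L. and Jaggi, M. (2021). Learning from history for Byzantine robust optimization. In *ICML 2021*. arXiv:2012.10333.

[11] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[12] Mathieu, T. (2022). Concentration study of M-estimators using the influence function. *Electron. J. Stat.* **16** 3695–3750.

[13] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

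[14] Ramsay, K. (2026). Computationally tractable robust differentially private mean estimation. arXiv:2606.12654.

[15] Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

[16] Tang, S. et al. (2023). Improved differentially private regression via gradient boosting. arXiv:2303.03451.

[17] Yu, M., Ren, Z. and Zhou, W.-X. (2024). Gaussian differentially private robust mean estimation and inference. *Bernoulli* **30** 3059–3088.
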